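# Augmented Lagrangian duality for nonconvex teams with shared signals and private linear sensors: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex problems with finitely many expectation constraints, in which several agents choose actions from compact sets. Each agent uses its own linear observation of a random state that has a positive density. We associate an explicit subspace $U$ with the observations. If $U\neq\{0\}$, some problem with bounded continuous data has a duality gap for every augmenting function that is continuous at the origin. For the converse, suppose that the agents share some coordinates of the state in an arbitrary pattern, and observe the others through linear sensors, no two of which reveal a common linear function. If $U=\{0\}$, the set of achievable cost bounds is closed for all costs that are bounded below and lower semicontinuous in the actions. Thus $U=\{0\}$ is necessary and sufficient for all problems in this model to have zero augmented duality gap. The same criterion holds for arbitrary linear observations when there are at most three agents, or when no three agents know a common linear function of the state.

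**Keywords** Augmented Lagrangian functions · Duality · Penalty · Team decision problems · Lyapunov's theorem

## 1 Introduction

The duality gap of a constrained problem can be read from the set $V$ of achievable bounds on its constraints and objective. Ordinary multipliers support $V$ by hyperplanes. Augmented Lagrangians use concave surfaces, which can reach its nonconvex parts. Rockafellar and Wets [17] and Huang and Yang [12] obtained zero gap results in this way under coercivity, and Rubinov et al. [19] related the gap to the lower semicontinuity of the primal function. Nedich and Ozdaglar [15] developed a geometric theory that needs no compactness. Under their assumptions, the gap vanishes exactly when $V$ and its closure have the same lowest intercept with the objective axis. It remains to decide when this happens in problems that lack compactness.

A basic class of such problems has a policy as its variable. For one decision maker who observes a nonatomic state, Lyapunov's theorem and its extensions show that $V$ is closed and convex [1]. This explains the absence of a duality gap in nonconvex resource allocation [14]. For several decision makers with different observations, that is, for a team in the sense of Radner [16], the set $V$ is generally not convex. Concave surfaces are then needed, but even they can fail.

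**Example 1** Let $(\xi_1,\xi_2)$ be standard Gaussian. Three agents observe $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$, respectively, and choose points $x_1,x_2,x_3$ in the closed complex unit disk. They minimize $-E|x_1|^2$ subject to
$$E\Big[\tfrac13\big(|x_1|^2+|x_2|^2+|x_3|^2\big)-\operatorname{Re}(x_1x_2x_3)\Big]\le0,\qquad Ex_1=0 .$$
The first constraint forces the actions either to vanish or to have modulus one and product one. In the latter case, Cauchy's functional equation shows that $x_1$ is a constant multiple of $\exp(\sqrt{-1}\,\beta\xi_1)$. Its mean is nonzero for every $\beta$, but tends to zero as $\beta\to\infty$. The optimal value is therefore $0$, while the value $-1$ is achievable with arbitrarily small violation.

In this paper, we identify the cause of such gaps. Call a nonzero linear function of the state a *signal*, and let $W_i$ be the space of linear functions known to agent $i$. Define
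$$U=\bigcap_{\ell\ne0}\ \sum_{i:\ \ell\notin W_i}W_i .\tag{1}$$
A signal lies in $U$ if, after we remove all agents who know any one given signal, the remaining agents can still compute it by pooling their observations. For compact action sets and a state with a positive density, we prove the following.

- *Necessity.* For arbitrary linear observations, if $U\ne\{0\}$, there is a problem with bounded continuous data whose gap is not closed by any augmenting function continuous at the origin (Proposition 2).
- *Sufficiency.* Suppose that each agent sees an arbitrary subset of certain coordinates of the state and a linear function of the remaining coordinates. Suppose also that no two of these linear sensors reveal a common signal. If $U=\{0\}$, then $V$ is closed for all costs that are bounded below and lower semicontinuous in the actions (Proposition 1). Problems with a finite value then have optimal policies and zero gap for the augmenting functions of [15, Assumption 2].

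Hence $U=\{0\}$ characterizes zero duality gap in this model. We show that it also does so for all linear observations with at most three agents, and for any number of agents if no three know a common signal (Proposition 4). In Example 1, if two of the three pairs of agents each share an irrelevant Gaussian variable, the gap disappears from every problem. One such pair is not enough.

The closest earlier results are the existence theorems for nonconvex teams of Gupta et al. [10], Yüksel [24] and Saldi [20]; see the survey [21]. They treat a single expected cost, and rely on nested observations or on observations dominated by a product measure, possibly given common information. Gupta et al. [10, Remark 3.1] point out that their weak convergence argument fails when observations are shared. Our model allows overlapping sharing together with exact linear dependence among the sensors, and it allows constraints. For networks of independent sources with finitely many outcomes and no dependence of the costs on the sources, closedness follows from Rosset et al. [18].

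Our proof uses the limit construction of Hoover [11] and Elek and Szegedy [6], to whom Lemma 2 is essentially due. It describes oscillating policies by orbits on nilmanifolds, using theorems of Green, Tao and Ziegler [8, 9]; see also Szegedy [22]. The oscillation in Example 1 is a resonance of the kind studied by Joly et al. [13]. Our main new step is to split every oscillation into a finite part and a random part, consistently across agents, and without giving any agent more information about the state (Lemmas 3 and 5). The condition $U=\{0\}$ lets the agents generate the random parts from signals that they share.

Section 2 formulates the problems. Section 3 develops the tools, and Sect. 4 proves the closure theorem. Sections 5 and 6 treat duality and penalty methods.

### 1.1 Notation, terminology, and basics

We write $x'y$ for the inner product, $u^+$ for the componentwise positive part, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. A complex function is *1-bounded* if its modulus is at most one.

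A *nilmanifold* is a quotient $G/\Gamma$, where $G$ is a connected, simply connected nilpotent Lie group and $\Gamma$ is a lattice. Apart from lattices, all subgroups of such groups are taken to be closed and connected. A subgroup $L$ is *rational* if $L\cap\Gamma$ is a lattice in $L$. There are countably many rational subgroups, and $m_L$ denotes the $L$-invariant probability measure on $L\Gamma/\Gamma$. A *horizontal character* of $L$ is a continuous homomorphism $\lambda:L\to\mathbb R$ with $\lambda(L\cap\Gamma)\subset\mathbb Z$. Its kernel is rational.

Let $\mathfrak g_0=\mathfrak g_1\supset\mathfrak g_2\supset\cdots$ be the lower central series of the Lie algebra of $G$. The maps $g:\mathbb R^n\to G$ of the form
$$\log g(y)=\sum_{\nu}y^\nu X_\nu,\qquad X_\nu\in\mathfrak g_{|\nu|},$$
form a connected, simply connected nilpotent Lie group $\tilde P(n,G)$ under pointwise multiplication. Those with $g(\mathbb Z^n)\subset\Gamma$ form a lattice in it (see the Taylor expansions in [9, Appendices B, C]). Those with $g(0)=1$ form a subgroup $P(n,G)$.

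We use the following known results.

**(R1)** *Purification* [5, 7]. Let $\pi$ be a nonatomic probability measure on $\mathbb R$. Let $h:\mathbb R\times[0,1]\to(-\infty,\infty]^r$ be Borel, bounded below and integrable. Then $\int h(s,\theta(s))\,d\pi=\iint h(s,t)\,d\pi\,dt$ for some Borel $\theta:\mathbb R\to[0,1]$.

**(R2)** *Lower closure* [2]. Suppose that $(\xi,a^k)$ converges in law to $(\xi,a)$, where the law of $\xi$ is fixed and the $a^k$ take values in a compact metric space. If $f\ge0$ is Borel and lower semicontinuous in its second argument, then $Ef(\xi,a)\le\liminf_kEf(\xi,a^k)$.

**(R3)** *Inverse theorem* [9]. For $s\ge2$ and $\epsilon>0$, there are $\delta>0$, a nilmanifold $G/\Gamma$ and a compact set $\mathcal C\subset C(G/\Gamma)$ with the following property. If a 1-bounded function $\phi$ on an interval of integers has Gowers norm of order $s$ at least $\epsilon$, then the average of $\phi(k)\Phi(a^kb\Gamma)$ has modulus at least $\delta$ for some $a,b\in G$ and $\Phi\in\mathcal C$.

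**(R4)** *Equidistribution* [8, Theorem 8.6, with equal side lengths]. Fix a rational subgroup $L\subset G$, a function $\Phi\in C(G/\Gamma)$, an integer $D$ and $\epsilon>0$. There are a constant $C$ and finitely many nonzero horizontal characters of $L$ with the following property. Suppose that $g\in\tilde P(D,G)$ takes values in $L$, and that the average of $\Phi(g(k)\Gamma)$ over $\{1,\dots,M\}^D$ differs from $\int\Phi\,dm_L$ by more than $\epsilon$. Then one of these characters satisfies
$$\lambda(g(k))=\sum_\nu c_\nu\binom k\nu,\qquad \operatorname{dist}(c_\nu,\mathbb Z)\le CM^{-|\nu|}\quad\text{for all }\nu\ne0 .$$

**(R5)** If $Q,Q'$ are subgroups of a connected, simply connected nilpotent Lie group $P$, the map $P/(Q\cap Q')\to P/Q\times P/Q'$ is proper. Indeed, each subgroup is the stabilizer of a vector in a unipotent representation [3, Sect. 5], and the orbits of such representations are closed [4, Theorem 3.1.4].

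## 2 Geometric approach

### 2.1 Primal and dual problems

The state $\xi\in\mathbb R^d$, $d\ge1$, has a density. Agent $i\in\{1,\dots,N\}$ has a compact metric action space $A_i$ and observes $\ell'\xi$ for all $\ell$ in a subspace $W_i\subset\mathbb R^d$. A *policy* is a tuple $x=(x_1,\dots,x_N)$, where $x_i$ is an $A_i$-valued Borel function of the observation of agent $i$. Policies are not randomized.

Let $A=\prod_iA_i$. Throughout, the functions $f_0,\dots,f_m:\mathbb R^d\times A\to(-\infty,\infty]$ are Borel, bounded below, and lower semicontinuous in the action. Put $F_j(x)=Ef_j(\xi,x(\xi))$ and $F=(F_1,\dots,F_m)$. The primal problem is
$$\min F_0(x)\quad\text{s.t.}\quad F(x)\le0,\tag{2}$$
and its value is $f^*$. Define
$$V=\{(u,w)\in\mathbb R^m\times\mathbb R\mid F(x)\le u,\ F_0(x)\le w\ \text{for some policy }x\}.$$

As in [15], an *augmenting function* is a convex function $\sigma:\mathbb R^m\to(-\infty,\infty]$, not identically zero, with $\sigma(0)=0$. The dual function and dual value are
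$$q(c,\mu)=\inf_{(u,w)\in V}\{w+c\sigma(u)+\mu'u\},\qquad q^*=\sup_{c\ge0,\ \mu\in\mathbb R^m}q(c,\mu).$$
Taking $u=0$ gives $q^*\le f^*$.

### 2.2 Information structures

For a signal $\ell\ne0$, let $T(\ell)=\{i\mid \ell\in W_i\}$. Only finitely many such sets occur, so the intersection in (1) is finite. We say that agent $i$ *notices* a direction $h\in\mathbb R^d$ if $h\notin W_i^\perp$. A direction is *covered* if all agents who notice it know a common signal. Taking orthogonal complements in (1), we see that
$$U=\{0\}\quad\Longleftrightarrow\quad\text{the covered directions span }\mathbb R^d.\tag{3}$$

**Assumption 1** (*Shared signals and private sensors*) In suitable linear coordinates, $\xi=(z,\eta)\in\mathbb R^J\times\mathbb R^D$, and agent $i$ observes
$$z_{S_i}=(z_j)_{j\in S_i}\qquad\text{and}\qquad y_i=H_i\eta\in\mathbb R^{n_i}.$$
The sets $S_i$ are arbitrary. The matrices $H_i$ have full row rank, and the row spaces of any two of them intersect only in zero.

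We allow $J=0$, $D=0$ and $n_i=0$. The vectors $z$ and $\eta$ need not be independent, so the shared signals may be noisy measurements of $\eta$. The sensors $y_i$ may satisfy any number of linear relations.

**Lemma 1** *Assumption 1 holds if $N\le3$. It also holds if $U=\{0\}$ and no three agents know a common signal.*

*Proof* Suppose that $\ell'h=1$ and that every agent who notices $h$ knows $\ell$. Write $\xi=zh+\eta$, with $z=\ell'\xi$ and $\eta\in\ell^\perp$. An agent who knows $\ell$ observes $z$ and a linear function of $\eta$. Every other agent observes only a linear function of $\eta$. It suffices to show that this reduction can be repeated as long as two agents know a common signal $\ell$ on the remaining space.

If $N\le3$, at most one agent does not know $\ell$. We choose $h$ with $\ell'h=1$ that this agent does not notice.

In the second case, (3) shows that the space is spanned by directions noticed by at most two agents. If $\ell\in W_i\cap W_j$, one of these directions has $\ell'h\ne0$, so it is noticed exactly by $i$ and $j$. Normalize it by $\ell'h=1$. The projection $h_1\mapsto h_1-(\ell'h_1)h$ takes each spanning direction to one that is still noticed by at most two agents. Hence the argument can be repeated on $\ell^\perp$. □

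## 3 Preliminary results

In this section Assumption 1 holds. Expectations refer to a reference distribution under which $z$, $\eta$ and an additional vector $\tau\in\mathbb R^D$ are independent and standard Gaussian.

### 3.1 Limits and shared randomness

We call $z_1,\dots,z_J,\tau_1,\dots,\tau_D$ and $\eta$ the *blocks*. For a set $S$ of blocks, an *$S$-sequence* is a sequence $X=(X^k)$ of Borel functions of these blocks with values in a compact metrizable space. We identify a subset of $\{1,\dots,J\}$ with the corresponding blocks $z_j$. A locally compact range is replaced by its one-point compactification.

Fix a nonprincipal ultrafilter on the positive integers. Along it, the joint laws of any finitely many sequences converge, and the limits are consistent. Kolmogorov's theorem therefore gives one probability space carrying a *limit* $X^\infty$ of every sequence $X$. We keep the symbols $z,\eta,\tau$ for the limits of the corresponding constant sequences. Let $\mathcal F_S$ be generated by the limits of $S$-sequences and the null sets, and write $\mathcal F_z=\mathcal F_{\{1,\dots,J\}}$. We use three properties.

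- **(P1)** Limits commute with continuous maps. The joint limit of countably many sequences lies almost surely in the closure of their set of joint values.
- **(P2)** A 1-bounded $\mathcal F_S$-measurable function can be approximated in $L^1$ by limits of 1-bounded $S$-sequences.
- **(P3)** For a bounded complex sequence $Y$, the variable $E[Y^\infty\mid\mathcal F_S]$ is the limit of $E[Y^k\mid\text{blocks in }S]$.

The first follows from weak convergence. The second holds because continuous functions of countably many generators are dense. The third follows by testing against the approximants in (P2). In particular, $\mathcal F_\emptyset$ is trivial, and disjoint sets of blocks give independent $\sigma$-fields.

**Lemma 2** *Let $(\omega_b)_{b\in\Sigma}$ be some of the blocks. For each $S\subset\Sigma$, let $\zeta_S$ be $\mathcal F_S$-measurable with values in a standard Borel space. Then the joint law of $\omega$ and $(\zeta_S)_S$ can be realized with each $\zeta_S$ a Borel function of $(\omega_b,\theta_b)_{b\in S}$. Here the $\theta_b$ are uniform on $[0,1]$ and independent of each other and of $\omega$.*

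*Proof* Let $\mathcal F_{<S}=\bigvee_{T\subsetneq S}\mathcal F_T$. Consider a product $Y=\prod_{T\not\supseteq S}Y_T$ of 1-bounded $T$-sequences. By independent sampling, $E[Y^k\mid\omega_S]$ is within $M^{-1/2}$ in $L^2$ of an average of $M$ functions obtained from $Y^k$ by fixing the blocks outside $S$. Each of these is a product of functions of proper subsets of $S$. By (P3), $E[Y^\infty\mid\mathcal F_S]$ is $\mathcal F_{<S}$-measurable. Thus $\mathcal F_S$ is conditionally independent of $\bigvee_{T\not\supseteq S}\mathcal F_T$ given $\mathcal F_{<S}$.

Include $\omega_b$ in $\zeta_{\{b\}}$, and consider the sets $S$ in order of decreasing size. The conditional law of $\zeta_S$ given $\mathcal F_{<S}$ depends on countably many generators. Adjoin them to the appropriate variables $\zeta_T$, $T\subsetneq S$.

Now generate the enlarged variables in order of increasing size. The conditional law of $\zeta_S$ given the earlier variables depends only on $(\zeta_T)_{T\subsetneq S}$. For a singleton, use $\omega_b$ and a new uniform variable. For a larger set, use these $\zeta_T$ and a new uniform variable. Assign each new variable to a member $b$ of the set concerned, and encode the variables assigned to $b$ in $\theta_b$. □

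### 3.2 Finite parts of unbounded coefficients

The frequencies of oscillating policies may diverge while certain combinations of them stay bounded. We need finite substitutes that preserve all such combinations. Each substitute must depend only on the signals available to the agent who uses it.

Let $K$ be a countable subfield of $\mathbb R$ containing the entries of the $H_i$. A *$K$-group* is a connected, simply connected nilpotent Lie group with a basis of its Lie algebra whose structure constants lie in $K$. A *$K$-subgroup* is one whose Lie algebra is spanned by vectors with coordinates in $K$. There are countably many $K$-subgroups. They are preserved by intersections, and by images and preimages under coordinate projections of finite products.

For a sequence $g$ with values in a $K$-group $P$, and a $K$-subgroup $Q$, let $[g]_Q\in(P/Q)\cup\{\infty\}$ be the limit of $g^kQ$.

**Lemma 3** *For $\alpha$ in a countable set, let $g_\alpha$ be an $S_\alpha$-sequence in a $K$-group $P_\alpha$, where $S_\alpha\subset\{1,\dots,J\}$. There are $\mathcal F_{S_\alpha}$-measurable variables $r_\alpha\in P_\alpha$ such that, almost surely,*
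$$[g_B]_Q\ne\infty\quad\Longrightarrow\quad r_B\in[g_B]_Q\tag{4}$$
*for every finite set $B$ of indices and every $K$-subgroup $Q$ of $P_B=\prod_{\alpha\in B}P_\alpha$.*

*Proof* *Step 1.* We first enlarge the family. Fix $S$ and finite sets
$$B_1\subset\{\alpha\mid S_\alpha=S\},\qquad B_2\subset\{\alpha\mid S_\alpha\not\supseteq S\},$$
and put $B=B_1\cup B_2$. Fix also a $K$-subgroup $Q\subset P_B$, an integer $M$, and a member $Z$ of a compact exhaustion of $P_B/Q$.

Let $\pi^k(z_S)$ be the conditional probability of the event $g_B^kQ\in Z$. Draw $M$ independent replacements for the coordinates outside $S$. The probability that the event holds at $z$ but fails after every replacement is
$$E\big[\pi^k(1-\pi^k)^M\big]\le1/M.$$
For each $k$, fix replacements for which this bound holds. They define $M$ copies of $g_{B_2}$, whose members are $(S_\alpha\cap S)$-sequences. Adjoin these under new indices. Do this for all choices, and repeat countably many times.

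Passing to the limit, and then letting $M\to\infty$, we obtain the following almost sure property of the enlarged countable family:

(∗) If $[g_{B_1\cup B_2}]_Q\ne\infty$, there is a copy $B_2'$ of $B_2$, with $S_\alpha\subsetneq S$ for $\alpha\in B_2'$, such that $[g_{B_1\cup B_2'}]_Q\ne\infty$.

*Step 2.* By (P1), at almost every sample point all the cosets $[g_B]_Q$ are limits along one ordinary sequence in $\prod_\alpha P_\alpha$. By (R5), the $K$-subgroups $Q$ with $[g_B]_Q\ne\infty$ are therefore closed under intersection. Let $Q_B$ be the smallest, and put $C_B=[g_B]_{Q_B}$. This coset is contained in every other finite coset $[g_B]_Q$.

If $B\subset\hat B$, then $C_{\hat B}$ projects onto $C_B$. Indeed, the projection of $Q_{\hat B}$ has a finite coset, so it contains $Q_B$. The preimage of $Q_B$ also has a finite coset, so it contains $Q_{\hat B}$.

Call a partial assignment $(r_\alpha)$ *admissible* if $r_B\in C_B$ for all finite subsets $B$ of its domain. Such an assignment extends to any further index $\beta$. To see this, note that each set
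$$\{r\in P_\beta\mid(r_B,r)\in C_{B\cup\{\beta\}}\}$$
is a nonempty coset of a connected subgroup. These cosets decrease as $B$ grows, so they stabilize by dimension. By measurable selection, $r_\beta$ can be chosen measurably in terms of the assigned values and the cosets involved.

*Step 3.* Treat the sets $S$ in order of increasing size. Suppose that the assignment on all earlier sets is admissible. Retain only its part with $S_\alpha\subsetneq S$, and extend this part, one index at a time, to the indices with $S_\alpha=S$. The new values are $\mathcal F_S$-measurable. We must show that they are admissible together with all the earlier values.

Let $B=B_1\cup B_2$, with $B_1$ new and $B_2$ earlier. Apply (∗) with $Q=Q_B$. Since the earlier assignment is admissible, there is $r\in P_{B_1}$ with
$$(r,r_{B_2},r_{B_2'})\in C_{B_1\cup B_2\cup B_2'} .$$
Both $(r,r_{B_2'})$ and $(r_{B_1},r_{B_2'})$ belong to $C_{B_1\cup B_2'}$, which lies in one left coset of $Q$. Hence $(r^{-1}r_{B_1},1)\in Q$, and
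$$r_B=(r,r_{B_2})\,(r^{-1}r_{B_1},1)\in C_BQ=C_B .$$
This completes the induction and proves (4). □

### 3.3 Oscillations in the private sensors

The next lemma describes the oscillations that can affect a joint expectation.

**Lemma 4** *Fix $i$ with $n=n_i\ge1$, and $\epsilon>0$. There are $\delta>0$, a nilmanifold $G/\Gamma$ and a finite set $\mathcal S\subset C_c(\mathbb R^n\times G/\Gamma)$ with the following property. If $\phi_1,\dots,\phi_N$ are 1-bounded Borel functions and $|E\prod_j\phi_j(H_j\eta)|\ge\epsilon$, then*
$$\big|E\,\phi_i(y_i)\,\Phi(y_i,g(y_i)\Gamma)\big|>\delta$$
*for some $\Phi\in\mathcal S$ and $g\in P(n,G)$.*

*Proof* We may assume $N\ge2$ by adding an agent who observes nothing. Constants below depend only on $\epsilon$ and the matrices.

*Step 1.* Assumption 1 gives $H_i(\ker H_j)=\mathbb R^n$ for $j\ne i$. Choose matrices $R_1,\dots,R_N$ with $H_iR_j=I$ for all $j$, and $H_jR_j=0$ for $j\ne i$. If $1/\rho$ is a sufficiently large integer, shifting $\eta$ by $\sum_jR_js_j$, with $s_j\in[0,\rho)^n$, changes the expectation by at most $\epsilon/4$. Average over these shifts and fix a suitable $\eta$ in a bounded set. We obtain
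$$\Big|E_s\,\phi_i(y_0+s_1+\dots+s_N)\prod_jb_j(s)\Big|\ge\epsilon/2,$$
where $b_j$ is 1-bounded and does not depend on $s_j$. All arguments of $\phi_i$ lie in a fixed cube $Z=[-R,R)^n$, with $R$ an integer.

For large multiples $M$ of $1/\rho$, approximate $\phi_i$ in $L^1(Z)$ by a 1-bounded step function $\phi(\lfloor My\rfloor)$. The error can be made smaller than any of the constants below. Fixing the fractional parts of the $Ms_j$ gives
$$\Big|E_k\,\phi(k_0+k_1+\dots+k_N)\prod_jb_j(k)\Big|\ge\epsilon/3,\qquad k_1,\dots,k_N\in\{0,\dots,\rho M-1\}^n .$$

The linear map $\iota(k)=\sum_lk_l(2RM)^{l-1}$ takes $\mathbb Z^n\cap MZ$ bijectively onto an interval. Embed this interval in a cyclic group of $2^N$ times its length, and extend $\phi\circ\iota^{-1}$ by zero. The range of each $\iota(k_j)$ has density bounded below, and its indicator can be absorbed into a factor other than $b_j$. Applying the Cauchy–Schwarz inequality $N$ times eliminates the $b_j$, and bounds the Gowers norm of order $N$ of $\phi\circ\iota^{-1}$ from below.

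By (R3), the average of $\phi(k)\Phi_0(h(k)\Gamma_0)$ is bounded away from zero, where $h(k)=a^{\iota(k)}b$. The nilmanifold $G_0/\Gamma_0$ is fixed, and $\Phi_0$ lies in a fixed compact set.

*Step 2.* We pass to a continuous orbit by the standard suspension. Let $\Lambda$ be the lattice of $\tilde P(n,G_0)$ from Sect. 1.1, and put
$$G=\tilde P(n,G_0)\rtimes\mathbb R^n,\qquad\Gamma=\Lambda\rtimes\mathbb Z^n .$$
Here the element $t_s$, $s\in\mathbb R^n$, acts by $t_sgt_s^{-1}=g(\cdot+s)$. This action is unipotent, so $G/\Gamma$ is a nilmanifold. Its points have the form $t_sg\Gamma$, with $s\in[0,1)^n$ and $g\Lambda$ uniquely determined. Fix $\beta\in C_c((0,1)^n)$ with integral one, and define the continuous function
$$\Phi_1(t_sg\Gamma)=\beta(s)\,\Phi_0(g(0)\Gamma_0).$$
Then
$$\Phi_1(t_{My}h\Gamma)=\beta(My-\lfloor My\rfloor)\,\Phi_0\big(h(\lfloor My\rfloor)\Gamma_0\big),$$
so $\int_Z\phi_i(y)\Phi_1(t_{My}h\Gamma)\,dy$ is bounded away from zero.

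Choose a representative $h_0$ of $h\Lambda$ in a fixed compact set. The map $g(y)=h_0^{-1}t_{My}h_0$ belongs to $P(n,G)$, and the functions $\Phi_1(h_0\,\cdot)$ range over a compact subset of $C(G/\Gamma)$. Take a finite net of this subset. Multiply its members by a continuous, compactly supported approximation of $\mathbf 1_Z$ divided by the density of $y_i$. This gives $\mathcal S$. □

An *oscillation of agent $i$* is the limit $X(\eta)$ of a sequence $g^k(H_i\eta)\Gamma$, where $G/\Gamma$ is a nilmanifold and $g$ is an $S_i$-sequence in $P(n_i,G)$. Thus the coefficients of $g^k$ may depend on $z_{S_i}$. We write $X(\tau)$ for the limit of $g^k(H_i\tau)\Gamma$.

Consider countably many oscillations $X_\alpha$, belonging to agents $i(\alpha)$. The groups $P_\alpha=P(n_{i(\alpha)},G_\alpha)$ are $K$-groups, since the lattices $\Gamma_\alpha$ provide rational structures. Take $r_\alpha$ from Lemma 3, and define
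$$\chi_\alpha(\eta)=r_\alpha(H_{i(\alpha)}\eta)^{-1}X_\alpha(\eta),\qquad\chi_\alpha(\tau)=r_\alpha(H_{i(\alpha)}\tau)^{-1}X_\alpha(\tau).$$

**Lemma 5** *Given $\mathcal F_z$, the variables $\big(\eta,(\chi_\alpha(\eta))_\alpha\big)$ and $\big(\eta,(\chi_\alpha(\tau))_\alpha\big)$ have the same conditional law.*

*Proof* It suffices to consider a finite set $B$ of indices. Let $G/\Gamma=\prod_{\alpha\in B}G_\alpha/\Gamma_\alpha$, and define a homomorphism $\Psi:P_B\to P(D,G)$ by
$$\Psi(g)(\eta)=\big(g_\alpha(H_{i(\alpha)}\eta)\big)_{\alpha\in B}.$$
For a rational subgroup $L\subset G$, let $Q_L$ be the $K$-subgroup of those $g$ for which $\Psi(g)$ takes values in $L$.

*Step 1.* Consider a deterministic sequence $g^k\in P_B$. Suppose that $g^kQ_L\to rQ_L$, while $g^kQ_{L'}\to\infty$ for every proper rational subgroup $L'$ of $L$. We claim that
$$\big(\eta,\Psi(g^k)(\eta)\Gamma\big)\ \longrightarrow\ \big(\eta,\Psi(r)(\eta)\chi\big)\quad\text{in law},\tag{5}$$
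where $\chi$ has law $m_L$ and is independent of $\eta$.

Write $g^k=r^kq^k$, with $r^k\to r$ and $q^k\in Q_L$. Let $\lambda$ be a nonzero horizontal character of $L$, with kernel $L'$. The homomorphism $q\mapsto\lambda\circ\Psi(q)$ identifies $Q_L/Q_{L'}$ with a vector space of real polynomials vanishing at zero. Hence
$$\|\lambda\circ\Psi(q^k)\|\to\infty.\tag{6}$$

Suppose that, for infinitely many $k$, the average of some continuous function of $\Psi(q^k)\Gamma$ over a fixed cube differs from its $m_L$-integral by more than $\epsilon$. For each such $k$, apply (R4) to the Riemann sums with $M^D$ points. When $M$ is large, the coefficients $c_\nu$, $\nu\ne0$, have modulus less than $1/2$, so $|c_\nu|\le CM^{-|\nu|}$. Letting $M\to\infty$ bounds all derivatives of positive order of $\lambda\circ\Psi(q^k)$ at a corner of the cube. The bound is independent of $k$, and $\lambda$ lies in a fixed finite set. This contradicts (6). Thus $\Psi(q^k)\Gamma$ equidistributes on every cube, which proves (5).

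*Step 2.* At each point of the limit space, choose a minimal rational subgroup $L$ with $[g_B]_{Q_L}\ne\infty$. The choice can be made $\mathcal F_z$-measurable, and (4) gives $[g_B]_{Q_L}=r_BQ_L$.

For $\Phi\in C_c(\mathbb R^D\times G/\Gamma)$ and $g\in P_B$, put $\Theta(g)=E_\eta\Phi(\eta,\Psi(g)(\eta)\Gamma)$. By (P3), the limit of $\Theta(g_B^k)$ is $E[\Phi(\eta,X_B(\eta))\mid\mathcal F_z]$. By (P1), this limit and all the cosets are almost surely attained along one deterministic sequence. Step 1 therefore gives
$$E\big[\Phi(\eta,X_B(\eta))\mid\mathcal F_z\big]=E_\eta\int\Phi\big(\eta,\Psi(r_B)(\eta)\chi\big)\,dm_L(\chi).$$

Given $\mathcal F_z$, the variable $\chi_B(\eta)$ thus has law $m_L$ and is independent of $\eta$. The same argument gives the conditional law $m_L$ for $\chi_B(\tau)$. Finally, $\eta$ is independent of the $\sigma$-field associated with the blocks of $z$ and $\tau$. □

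## 4 Closure theorem

**Proposition 1** (Closure of the set $V$) *Let the state have a density, let Assumption 1 hold, and assume that $U=\{0\}$. Then $V$ is closed.*

*Proof* *Step 1.* We choose coordinates. Split off the directions in $\bigcap_i\ker H_i$, and regard their coordinates as components of $z$ that nobody observes. The row spaces of the $H_i$ then span $\mathbb R^D$.

The $\eta$-component of a covered direction is covered. By (3), we may therefore assume that the coordinate directions of $\mathbb R^D$ are covered. For each $l$, there is then a signal $\ell_l$ known to every agent whose sensor depends on $\eta_l$.

Let $(u^k,w^k)\in V$ converge to $(u,w)$, and let $x^k$ be corresponding policies. Under the reference distribution of Sect. 3, let $a_i$ be the limit of $x_i^k$.

*Step 2.* We describe the law of $(\xi,a)$. Let $\mathcal A_i$ be generated by the limits of sequences of functions of $(z_{S_i},y_i)$. Let $\mathcal G_i\subset\mathcal A_i$ be generated by $\mathcal F_{S_i}$, $y_i$ and all oscillations of agent $i$. Let $\psi$ be continuous and 1-bounded, and let each $\phi_j$ be 1-bounded and $\mathcal A_j$-measurable. We claim that
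$$E[\phi_i\mid\mathcal G_i]=0\quad\Longrightarrow\quad E\Big[\psi(z)\prod_j\phi_j\Big]=0.\tag{7}$$

If $n_i=0$, then $\mathcal A_i=\mathcal G_i$ and this is clear. Otherwise, suppose that the last expectation has modulus greater than $2\epsilon$. Take $\delta$, $G/\Gamma$ and $\mathcal S$ from Lemma 4. As in (P2), approximate each $\phi_j$ in $L^1$ by the limit of a 1-bounded sequence $\phi_j^k(z_{S_j},y_j)$.

If the approximation is close enough, then for all $k$ in a set of the ultrafilter, the inequality $|E_\eta\prod_j\phi_j^k|\ge\epsilon$ holds on a set of $z$ of probability at least $\epsilon$. Apply Lemma 4 at these $z$. Its conclusion concerns only $\phi_i^k(z_{S_i},\cdot)$, and it remains valid with $g$ restricted to a countable dense set. Hence there are $\Phi\in\mathcal S$ and $S_i$-sequences $g$ and $b$, with $|b^k|\le1$, such that along the ultrafilter
$$E\big[\phi_i^k\,b^k\,\Phi(y_i,g^k(y_i)\Gamma)\big]\ge\epsilon\delta/|\mathcal S| .$$
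The factor multiplying $\phi_i^k$ has a $\mathcal G_i$-measurable limit, bounded by $\max_{\mathcal S}\|\Phi\|_\infty$. For a sufficiently close approximation, this contradicts $E[\phi_i\mid\mathcal G_i]=0$. This proves (7).

Let $\kappa_i$ be the conditional law of $a_i$ given $\mathcal G_i$. Applying (7) to one factor at a time, we obtain, for continuous functions $\phi_i$ on $A_i$ and arbitrary vectors $\gamma,\gamma_i$,
$$E\Big[e(\gamma'z)\prod_ie(\gamma_i'y_i)\,\phi_i(a_i)\Big]=E\Big[e(\gamma'z)\prod_ie(\gamma_i'y_i)\int\phi_i\,d\kappa_i\Big].$$
Every linear function of $\eta$ has the form $\sum_i\gamma_i'y_i$. Therefore the law of $(\xi,a)$ is obtained by drawing the actions independently from the random measures $\kappa_i$.

*Step 3.* We realize this law by a randomized policy. Each $\kappa_i$ depends on countably many generators, so
$$\kappa_i=\kappa_i\big(y_i,Z_i,(X_\alpha(\eta))_{i(\alpha)=i}\big),$$
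where $Z_i$ is $\mathcal F_{S_i}$-measurable. By Lemma 5, the joint law of $\xi$ and all the $\kappa_i$ is unchanged if we replace
$$X_\alpha(\eta)=r_\alpha(y_i)\chi_\alpha(\eta)\qquad\text{by}\qquad r_\alpha(y_i)\chi_\alpha(\tau).$$
After this replacement, $\kappa_i$ is a Borel function of $y_i$ and of
$$\zeta_i=\big(Z_i,(r_\alpha,\chi_\alpha(\tau))_{i(\alpha)=i}\big).$$

The variable $\zeta_i$ is $\mathcal F_S$-measurable, where $S$ consists of the blocks $z_j$, $j\in S_i$, and the blocks $\tau_l$ on which $H_i\tau$ depends. Moreover, $\eta$ is independent of $(z,\zeta_1,\dots,\zeta_N)$. Apply Lemma 2 to the blocks of $z$ and $\tau$, and encode each $\tau_l$ together with its uniform variable in a single uniform variable. We obtain a policy that produces the law of $(\xi,a)$ and uses the following independent uniform variables:

- one for each $j$, used only by agents who know $z_j$;
- one for each $l$, used only by agents who know $\ell_l$;
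- one for each agent with $W_i\ne\{0\}$, used only by that agent to draw from $\kappa_i$.

An agent with $W_i=\{0\}$ needs no randomization, because its limit action is constant. Thus the users of each uniform variable know a common signal.

*Step 4.* We return to the true distribution of $\xi$. Add constants to make the $f_j$ nonnegative, and multiply them by the ratio of the true and reference densities. By (R2), the randomized policy has expected constraints at most $u$ and expected objective at most $w$.

Take one of its uniform variables $\theta$, and a signal $\ell$ known to all its users. Let $h(s,t)$ be the expected vector $(f_0,\dots,f_m)$ given $\ell'\xi=s$, when $\theta$ is set equal to $t$. The law of $\ell'\xi$ is nonatomic. By (R1), we can replace $\theta$ by a Borel function of $\ell'\xi$ without changing the expected vector. No agent needs additional information for this. After finitely many replacements, the policy is nonrandomized. Hence $(u,w)\in V$. □

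## 5 Application to constrained optimization duality

### 5.1 Necessary conditions for zero duality gap

The next result does not use Assumption 1.

**Proposition 2** (Necessary condition for zero duality gap) *Let the state have an almost everywhere positive density, and assume that $U\ne\{0\}$. There is a problem (2), with bounded continuous functions $f_j$, such that $f^*=1$ and $q^*\le0$ for every augmenting function that is continuous at the origin.*

*Proof* Let $\mathcal T=\{T(\ell)\mid\ell\ne0\}$. Since $U\ne\{0\}$, no signal is known to all agents. Let $A_i\subset\mathbb C^{\mathcal T}$ consist of the zero vector and the vectors whose entries all have modulus one. Define
$$\Pi_T(a)=\prod_{i\notin T}a_{iT},\qquad T\in\mathcal T,$$
and let $\Pi$ be any one of these functions. Let $C\subset A$ consist of zero and of those $a$ for which every $a_i$ is nonzero and all the $\Pi_T(a)$ coincide.

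*Step 1.* We determine the policies with $x\in C$ almost surely. Up to null sets, the event $\{x\ne0\}$ equals $\{x_i\ne0\}$ for each $i$. It is therefore invariant under translations by $\sum_iW_i^\perp=\mathbb R^d$, and has probability zero or one. In the second case, put $\phi=\Pi(x)$. We show that $\phi$ is a polynomial phase of bounded degree. The argument is a form of concatenation of polynomials (cf. [23]).

The group ring $\mathbb Z[\mathbb R^d]$ acts by translations on the multiplicative group of measurable functions of modulus one, taken modulo null sets. Let $I$ be the ideal generated by the differences $[h]-[0]$, and let $I_i$ be generated by those with $h\in W_i^\perp$. Since $I_i$ annihilates $x_{iT}$, the product $\prod_{i\notin T}I_i$ annihilates $\phi$ for every $T\in\mathcal T$.

Let $B_1,\dots,B_M$ be all the sets of agents that have no common signal. For each of them, $\sum_{i\in B_s}W_i^\perp=\mathbb R^d$, and so $\sum_{i\in B_s}I_i=I$. Expand
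$$I^M=\prod_{s=1}^M\ \sum_{i\in B_s}I_i .$$
In each term, the chosen indices meet every $B_s$. The unchosen agents therefore have a common signal, so the chosen indices include the complement of some $T\in\mathcal T$. Hence $I^M$ annihilates $\phi$.

In particular, $\phi(\xi)=\prod_{j=1}^M\phi(\xi+jh)^{k_j}$ for almost all $(\xi,h)$, with fixed integers $k_j$. Averaging over $h$ in a ball shows that $\phi$ has a continuous version. Write it as $e(R)$, with $R$ real and continuous. The differences of $R$ of order $M$ are integer valued, continuous, and zero when the increments are zero. Thus they vanish, and Fréchet's theorem shows that $R$ is a polynomial of degree less than $M$.

*Step 2.* Let $n$ be the dimension of this space of polynomials. We construct bounded continuous functions $\psi_0,\dots,\psi_n$ such that no polynomial $R$ in the space satisfies
$$\operatorname{Re}E[\psi_j\,e(R)]=0\qquad\text{for all }j.\tag{8}$$

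Let $(b_s)$ be a dense sequence among the 1-bounded continuous complex functions supported in the unit ball. Set $\psi_j=\sum_s2^{-s}t_{js}b_s$, with independent coefficients uniform on $[-1,1]$. For every $R$, some $s$ has $\operatorname{Re}E[b_se(R)]\ne0$.

Fix $s$ and all coefficients with a different second index. On the open set of $R$ where this quantity is nonzero, (8) determines $(t_{0s},\dots,t_{ns})$ as a locally Lipschitz function of $R$. Its image is a null subset of $\mathbb R^{n+1}$. Taking the union over $s$, we see that almost every choice of coefficients works.

*Step 3.* Consider the problem
$$\min\ 1-E|\Pi(x)|\quad\text{s.t.}\quad E\operatorname{dist}(x,C)\le0,\quad\pm\operatorname{Re}E[\psi_j(\xi)\Pi(x)]\le0\quad(j=0,\dots,n).$$
By Steps 1 and 2, only the zero policy is feasible. Hence $f^*=1$.

Take a nonzero $\ell\in U$. For each $T\in\mathcal T$, write $\ell=\sum_{i\notin T}\ell_{iT}$ with $\ell_{iT}\in W_i$, and set $\ell_{iT}=0$ for $i\in T$. The policies $x^k_{iT}=e(k\ell_{iT}'\xi)$ take values in $C$, and $\Pi(x^k)=e(k\ell'\xi)$. Thus $F_0(x^k)=0$, and $u^k=F(x^k)\to0$ by the Riemann–Lebesgue lemma. For all $c$ and $\mu$,
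$$q(c,\mu)\le c\sigma(u^k)+\mu'u^k\to0 .\qquad\square$$

### 5.2 Sufficient conditions for zero duality gap

We use the class of augmenting functions from [15].

**Assumption 2** The function $\sigma$ is nonnegative, and $\sigma(u^k)\to0$ implies $(u^k)^+\to0$.

**Proposition 3** (Sufficient conditions for zero duality gap) *Let the hypotheses of Proposition 1 hold, and let $f^*$ be finite. Then problem (2) has an optimal policy. For every $\sigma$ satisfying Assumption 2,*
$$\lim_{c\to\infty}q(c,0)=q^*=f^*.$$

*Proof* Since $V$ is closed, it contains $(0,f^*)$. This gives an optimal policy.

The second assertion is an instance of [15, Propositions 4 and 10], and we include the short argument. Let $c_k\to\infty$, and choose $(u^k,w^k)\in V$ with
$$w^k+c_k\sigma(u^k)\le q(c_k,0)+1/k\le f^*+1/k.$$
The $w^k$ are bounded, so $\sigma(u^k)\to0$ and $(u^k)^+\to0$. Since $((u^k)^+,w^k)\in V$ and $V$ is closed, $\liminf_kw^k\ge f^*$. Therefore $q(c_k,0)\to f^*$. □

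We now combine the two directions. For each $m$, fix an augmenting function that satisfies Assumption 2 and is continuous at the origin, such as $\|u^+\|^2$.

**Proposition 4** (Criterion for zero duality gap) *Let the state have an almost everywhere positive density. Assume that at least one of the following holds:*

*(a) Assumption 1 is satisfied;*

*(b) there are at most three agents;*

*(c) no three agents know a common signal.*

*Then the following statements are equivalent:*

*(i) $U=\{0\}$;*

*(ii) $V$ is closed for every problem (2);*

*(iii) $q^*=f^*$ for every problem (2) with $f^*$ finite.*

*Proof* Under (i), Lemma 1 gives Assumption 1 in all three cases, and Proposition 1 gives (ii). The proof of Proposition 3 shows that (ii) implies (iii). Proposition 2 shows that (iii) implies (i). □

### 5.3 Special cases

Throughout this subsection, the density is positive.

*Three agents.* All problems with a finite value have zero gap if and only if at least two of the three pairs share a signal, or
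$$W_1\cap(W_2+W_3)=(W_1\cap W_2)+(W_1\cap W_3).$$
To verify this, use the coordinates of Assumption 1. The identity says that the three row spaces are linearly independent, in which case the covered directions span. If the pairs $\{1,2\}$ and $\{1,3\}$ share signals, then $\ker H_3$ and $\ker H_2$ consist of covered directions and span $\mathbb R^D$. In the remaining case, there is a relation $\ell_1+\ell_2+\ell_3=0$ among nonzero elements of the row spaces, and one agent, say agent 3, shares no signal. Then $\ell_3\in U$.

*A balance equation.* Suppose that $N\ge3$ agents observe scalars whose only linear relation is $y_1+\dots+y_N=0$, together with shared coordinates $z_j$. Join two agents when they share a coordinate. The covered directions in the space of $y$ are spanned by transfers between joined agents. Hence all problems with a finite value have zero gap if and only if this graph is connected.

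*The need for augmentation.* If no signal is known to all agents, ordinary duality can fail even when $U=\{0\}$. Take $A_i=\{0,1\}$ and $f_1=a_1-1/2$. Let $f_0=-a_1$ when all actions agree, and $f_0=\infty$ otherwise. As in the proof of Proposition 2, only constant policies have finite cost. Thus $f^*=0$, while the ordinary dual value is $-1/2$.

## 6 Application to penalty methods

Let $\tilde f(c)$ be the infimum of $F_0(x)+c\sigma(F(x))$ over policies with finite expected costs.

**Proposition 5** (Criterion for penalty convergence) *Under the hypotheses of Proposition 4, assume also that the augmenting functions are nondecreasing. Then $\lim_{c\to\infty}\tilde f(c)=f^*$ for every problem (2) with $f^*$ finite if and only if $U=\{0\}$.*

*Proof* Since $\sigma$ is nondecreasing, $\tilde f(c)=q(c,0)$. If $U=\{0\}$, apply Lemma 1 and Proposition 3. Otherwise, the problem of Proposition 2 has $\tilde f(c)\le0<f^*$ for every $c$. □

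## 7 Conclusions

For teams with compact action sets and linear observations of a state with a positive density, a nonzero subspace $U$ produces a duality gap that no augmenting function continuous at the origin can remove. In the three cases of Proposition 4, this is the only obstruction. When $U$ vanishes in those cases, the closedness part of Lyapunov's theorem survives decentralization, although its convexity part may fail.

We have not proved that $U=\{0\}$ is sufficient for every arrangement of four or more subspaces. Outside the cases treated here, shared signals can be linearly dependent on other observations, and Lemma 4 would have to be replaced by an inverse theorem for more general directional norms. Our results also give no rate of convergence in the penalty parameter.

## References

1. Aumann, R.J.: Integrals of set-valued functions. J. Math. Anal. Appl. **12**, 1–12 (1965)
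2. Balder, E.J.: A general approach to lower semicontinuity and lower closure in optimal control theory. SIAM J. Control Optim. **22**, 570–598 (1984)
3. Borel, A.: Linear Algebraic Groups, 2nd edn. Springer, New York (1991)
4. Corwin, L.J., Greenleaf, F.P.: Representations of Nilpotent Lie Groups and Their Applications, Part I. Cambridge University Press, Cambridge (1990)
5. Dvoretzky, A., Wald, A., Wolfowitz, J.: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist. **22**, 1–21 (1951)
6. Elek, G., Szegedy, B.: A measure-theoretic approach to the theory of dense hypergraphs. Adv. Math. **231**, 1731–1772 (2012)
7. Feinberg, E.A., Piunovskiy, A.B.: On the Dvoretzky–Wald–Wolfowitz theorem on nonrandomized statistical decisions. Theory Probab. Appl. **50**, 463–466 (2006)
8. Green, B., Tao, T.: The quantitative behaviour of polynomial orbits on nilmanifolds. Ann. Math. **175**, 465–540 (2012). Erratum: **179**, 1175–1183 (2014)
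9. Green, B., Tao, T., Ziegler, T.: An inverse theorem for the Gowers $U^{s+1}[N]$-norm. Ann. Math. **176**, 1231–1372 (2012)
10. Gupta, A., Yüksel, S., Başar, T., Langbort, C.: On the existence of optimal policies for a class of static and sequential dynamic teams. SIAM J. Control Optim. **53**, 1681–1712 (2015)
11. Hoover, D.N.: Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, Princeton (1979)
12. Huang, X.X., Yang, X.Q.: A unified augmented Lagrangian approach to duality and exact penalization. Math. Oper. Res. **28**, 533–552 (2003)
13. Joly, J.-L., Métivier, G., Rauch, J.: Trilinear compensated compactness and nonlinear geometric optics. Ann. Math. **142**, 121–169 (1995)
14. Luo, Z.-Q., Zhang, S.: Dynamic spectrum management: complexity and duality. IEEE J. Sel. Top. Signal Process. **2**, 57–73 (2008)
15. Nedich, A., Ozdaglar, A.: A geometric framework for nonconvex optimization duality using augmented Lagrangian functions. J. Glob. Optim. **40**, 545–573 (2008)
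16. Radner, R.: Team decision problems. Ann. Math. Statist. **33**, 857–881 (1962)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, New York (1998)
18. Rosset, D., Gisin, N., Wolfe, E.: Universal bound on the cardinality of local hidden variables in networks. Quantum Inf. Comput. **18**, 910–926 (2018)
19. Rubinov, A.M., Huang, X.X., Yang, X.Q.: The zero duality gap property and lower semicontinuity of the perturbation function. Math. Oper. Res. **27**, 775–791 (2002)
20. Saldi, N.: Common information approach for static team problems with Polish spaces and existence of optimal policies. arXiv:2309.07571 (2023)
21. Saldi, N., Yüksel, S.: Geometry of information structures, strategic measures and associated control topologies. arXiv:2010.07377 (2020)
22. Szegedy, B.: On higher order Fourier analysis. arXiv:1203.2260 (2012)
23. Tao, T., Ziegler, T.: Concatenation theorems for anti-Gowers-uniform functions and Host–Kra characteristic factors. Discrete Anal., Paper No. 13 (2016)
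24. Yüksel, S.: A universal dynamic program and refined existence results for decentralized stochastic control. SIAM J. Control Optim. **58**, 2711–2739 (2020)
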